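# On Necessary and Sufficient Conditions for Quantile Function Estimation from Transformed Moments

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The estimate of a quantile function built from the empirical transformed moments of order at most $\alpha$ is known to be uniformly consistent in probability on inner intervals when the second moment is finite, the quantile function is continuous, $\alpha\to\infty$ and $\alpha=o(n)$. For every continuous distribution on $(0,\infty)$ and every nondecreasing sequence $\alpha=\alpha_n$, we give necessary and sufficient conditions for weak and for strong uniform consistency on $[\delta,1-\delta]$, $0<\delta<1/2$. The exact growth restriction is $\alpha=o(n^2)$, and no moment need be finite. When, in addition, the quantile density is Lipschitz near this interval, we find the exact order of the uniform error of the consistent estimate and the exact range of $\alpha$ in which it has the Gaussian limit of the sample quantile process. On the whole interval $(0,1)$, consistency holds if and only if the quantile function is bounded and continuous, $\alpha\to\infty$ and $\alpha=o(n)$.

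**Key words:** quantile function, transformed moments, uniform consistency, heavy tails, Poisson summation

Let $X_1,X_2,\dots$ be independent copies of a positive random variable $X$ with a continuous distribution function $F$. Put $S=1-F$ and $Q(x)=\inf\{t:F(t)\ge x\}$. The function $Q$ is positive, strictly increasing and left-continuous on $(0,1)$. The transformed moments $\int_0^\infty tF^j(t)\,dF(t)$, also called probability weighted moments [2], have the empirical versions $\hat m_j=n^{-1}\sum_{i=1}^nX_{(i)}(i/n)^j$. Given a positive integer $\alpha=\alpha_n$, let $k_x=\lfloor\alpha x+1/2\rfloor$ be the rounded value of $\alpha x$. Sborshchikovi [1] introduced the estimate

$$\hat Q(x)=\frac{(\alpha+1)!}{k_x!}\sum_{j=0}^{\alpha-k_x}\frac{(-1)^j\,\hat m_{j+k_x}}{j!\,(\alpha-k_x-j)!}=\sum_{i=1}^n w_i(x)X_{(i)},\tag{1}$$

where

$$w_i(x)=\frac1n\,\beta_x\Big(\frac in\Big),\qquad \beta_x(t)=(\alpha+1)\binom{\alpha}{k_x}t^{k_x}(1-t)^{\alpha-k_x}.\tag{2}$$

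Theorem 2 of [1] gives uniform convergence of $\hat Q$ to $Q$ in probability on $[\delta,1-\delta]$, provided that $Q$ is continuous, $EX^2<\infty$, $\alpha\to\infty$ and $\alpha=o(n)$.

A related construction from the frequency moments $\int_0^\infty S^j(t)\,dt$ is given in [3]. Beta weights for quantiles go back to Harrell and Davis [4], and weights obtained by evaluating a kernel at the points $i/n$ appear in Yang [5]; see also [6]. The closest recent work known to us is that of Lando and Tedesco [7]. They integrate beta densities over the cells $((i-1)/n,i/n]$ and obtain strong consistency and weak convergence in integral norms, assuming at least a finite mean. Their weights sum to one, whereas the weights (2) do not. For strong laws for general linear functions of order statistics see [8, 9].

In this note the sufficient conditions of [1] are replaced by necessary and sufficient ones (Theorems 1 and 3). For smooth $Q$ we also determine the rate and the limit law (Theorem 2). Two effects govern the answers. The total weight in (1) oscillates in $x$, and this restricts $\alpha$ from above. The largest observations receive small but positive weights, and this restricts $\alpha$ from below.

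We write $U_i=F(X_i)$, so that $X_i=Q(U_i)$ a.s., and

$$N(t)=\#\{i\le n:X_i>t\},\qquad W(x)=\sum_{i=1}^nw_i(x),\qquad \Delta_n=\sup_{\delta\le x\le1-\delta}|\hat Q(x)-Q(x)|.$$

For $\delta=0$ the supremum is over $(0,1)$. Positive constants $c,C$ do not depend on $n$, $\alpha$ or $x$. An integrable function $h$ of total variation $V(h)$ on the line satisfies

$$\Big|\frac1n\sum_{i\in\mathbb Z}h(i/n)-\int h\Big|\le \frac{V(h)}n.\tag{3}$$

We use the following standard facts [10]. First, $\max_i|U_{(i)}-i/n|\to0$ a.s. Second, the process $\xi_n(t)=\sqrt n\,(U_{(i)}-t)$, $(i-1)/n<t\le i/n$, converges weakly in the sup-norm to a Brownian bridge $\mathbb B$. Third, $\#\{i\le n:1-U_i<s\}/(ns)$ is a reverse martingale in $s$, so Doob's inequalities give, for $L,m,\eta>0$,

$$P\big(N(t)>LnS(t)\text{ for some }t\big)\le\frac1L,\qquad P\Big(\sup_{t:\,nS(t)\ge m}\Big|\frac{N(t)}{nS(t)}-1\Big|>\eta\Big)\le\frac1{m\eta^2}.\tag{4}$$

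We also use Hoeffding's strong law: a $U$-statistic with an integrable kernel converges a.s. to its mean ([11], Section 5.4).

## Results

Until Theorem 3, fix $0<\delta<1/2$ and put

$$I=[\delta,1-\delta],\qquad y=1-\delta,\qquad d=d_n=\alpha-k_y+1,\qquad K=\binom{\alpha+1}{d}.$$

The integer $d$ is a nondecreasing function of $\alpha$, and $\delta(\alpha+1)\le d<\delta\alpha+3/2$. Define the truncated frequency moment

$$\Lambda_n=K\int_{\alpha^d}^{n^d}S^d(t)\,dt\quad\text{if }\alpha<n,\qquad \Lambda_n=0\quad\text{if }\alpha\ge n.\tag{5}$$

Consider the following conditions.

**(A)** $Q$ is continuous at every point of $I$, $\alpha\to\infty$, and $\alpha=o(n^2)$.

**(B)** $nS(n^{d_n})\to0$ and $\Lambda_n\to0$.

**(C)** $\sum_{n}n\,S^2(n^{d_n})<\infty$.

**Theorem 1.** *Let $\alpha_n$ be nondecreasing. Then*

(i) *$\Delta_n\to0$ in probability if and only if* (A) *and* (B) *hold;*

(ii) *$\Delta_n\to0$ a.s. if and only if* (A) *and* (C) *hold.*

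*If $\log\log n=O(\alpha)$, the requirement $\Lambda_n\to0$ may be omitted from* (B).

Example 3 shows that it cannot be omitted in general. The square in (C) arises because $X_{(n)}$ has zero weight. Series of this type are familiar from Mori's strong law for trimmed sums [12].

The proof rests on two lemmas. In the first, $p=k_x/\alpha$, $v=p(1-p)$, and $g$ is the normal density with mean $p$ and variance $v/\alpha$. We extend $\beta_x$ by zero outside $[0,1]$. Note that $|p-x|\le1/(2\alpha)$.

**Lemma 1.** *For all sufficiently large $\alpha$, uniformly in $n\ge1$ and $x\in I$,*

$$\beta_x(t)\le C\sqrt\alpha\,e^{-2\alpha(t-p)^2},\qquad \int|\beta_x-g|\le C\alpha^{-1/2},\tag{6}$$

$$W(x)=\frac1n\sum_{i\in\mathbb Z}g\Big(\frac in\Big)+O\Big(\frac1n\Big)=1+2\sum_{m\ge1}e^{-2\pi^2m^2n^2v/\alpha}\cos(2\pi mnp)+O\Big(\frac1n\Big).\tag{7}$$

*The constants in the remainders depend only on $\delta$.*

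**Proof.** We may assume $\delta/2\le p\le1-\delta/2$. On $(0,1)$ write $\beta_x(t)=\beta_x(p)e^{-\alpha D(t)}$, where $D(p)=0$ and $D'(t)=(t-p)/(t(1-t))$. Then $D(t)\ge2(t-p)^2$. Stirling's formula gives $\beta_x(p)=g(p)(1+O(1/\alpha))$. This proves the first bound in (6), and $g$ satisfies the same bound.

Put $z=\sqrt\alpha(t-p)$. For $|t-p|\le\delta/4$,

$$\alpha D(t)=\frac{z^2}{2v}+O\Big(\frac{|z|^3}{\sqrt\alpha}\Big),\qquad \alpha D'(t)=\frac{\sqrt\alpha\,z}{v}+O(z^2).$$

Both $\alpha D(t)$ and $z^2/(2v)$ are at least $2z^2$. Since $\beta_x'=-\alpha D'\beta_x$ and $g'=-\sqrt\alpha\,zg/v$, it follows that

$$|\beta_x-g|\le C(1+|z|^3)e^{-2z^2},\qquad |\beta_x'-g'|\le C\sqrt\alpha\,(1+z^4)e^{-2z^2}.$$

On each of the two remaining half-lines, $\beta_x$ and $g$ are monotone, and their integrals and variations are exponentially small in $\alpha$. Integration gives the second bound in (6), and also $V(\beta_x-g)\le C$. As $\int(\beta_x-g)=0$, the first equality in (7) follows from (3). The second is the Poisson summation formula for $g$. ∎

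By (6), for every fixed $\eta>0$ and all large $\alpha$,

$$\sup_{x\in I}\sum_{i:\,|i/n-x|>\eta}w_i(x)\le C\sqrt\alpha\,e^{-\alpha\eta^2}.\tag{8}$$

The second lemma concerns the contribution of observations above a fixed level $\tau$:

$$T_n=\sum_{i=1}^nw_i(y)\,(X_{(i)}-\tau)_+ .$$

**Lemma 2.** *Let $\alpha\to\infty$. Let $\ell_n>0$ be nondecreasing, with $\ell_n\le d_n$ for large $n$, and put $a_n=n^{\ell_n}$. The following hold for every sufficiently large fixed $\tau$.*

(a) *If $nS(a_n)\to0$, then with probability tending to one*

$$\tfrac12\Lambda_n-e^{-\alpha}\le T_n\le2\Lambda_n+e^{-\alpha}.$$

*Moreover, for every $L>0$ we have $\Lambda_n\le e^{-L\alpha}\log n$ for all large $n$.*

(b) *If $\sum_n nS^2(a_n)<\infty$, then a.s. $T_n\le e^{-\alpha}$ for all large $n$.*

**Proof.** Throughout, $n$ is large, so that $d\ge2$. By (2),

$$w_{n-j}(y)=dK\,n^{-d}j^{d-1}(1-j/n)^{\alpha+1-d}.\tag{9}$$

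Let $H(m)=\sum_{0\le j<m}w_{n-j}(y)$. Then $T_n=\int_\tau^\infty H(N(t))\,dt$. Comparing $\sum dj^{d-1}$ with an integral, we get

$$K\Big(1-\frac mn\Big)^\alpha\Big(\frac{(m-1)_+}n\Big)^d\le H(m)\le K\Big(\frac mn\Big)^d\mathbf 1\{m\ge2\}.\tag{10}$$

Put $\varepsilon=(2e^2)^{-1/\delta}<1/4$. Since $K\le2^{\alpha+1}\le2^{d/\delta}$, we have $K\varepsilon^d\le e^{-2\alpha}$. For $u\ge1$ set

$$G(u)=S(a_{\lfloor u\rfloor}),\qquad M(u)=N(a_{\lfloor u\rfloor}),\qquad \tilde M(u)=M(u)\mathbf 1\{M(u)\ge2\}.$$

These functions are nonincreasing. For $1\le u\le n$ we have $u^d\ge a_{\lfloor u\rfloor}$, and hence $S(u^d)\le G(u)$ and $N(u^d)\le M(u)$.

*Step 1.* We find a constant $u_0\ge2$ such that the event

$$\Omega_n=\{u\tilde M(u)\le\varepsilon n\ \text{ for all }u\ge u_0\}$$

has probability tending to one in case (a), and occurs a.s. for all large $n$ in case (b).

In case (a), $uG(u)\to0$. Choose $u_0$ with $uG(u)\le\varepsilon/2$ for $u\ge u_0$. Given $L$, choose $u_1\ge u_0$ with $uG(u)\le\varepsilon/L$ for $u\ge u_1$. By (4), the required inequality holds on $[u_1,\infty)$ with probability at least $1-1/L$. On $[u_0,u_1]$ it holds eventually by the Glivenko–Cantelli theorem. Since $L$ is arbitrary, $P(\Omega_n)\to1$.

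In case (b), choose $u_0$ with $\int_{u_0/2}^\infty uG^2(u)\,du<\varepsilon^2/6$. This integral is the mean of the $U$-statistic

$$\frac1{n(n-1)}\int_{u_0/2}^\infty uM(u)(M(u)-1)\,du,$$

whose kernel is $(s,t)\mapsto\int_{u_0/2}^\infty u\,\mathbf 1\{\min(s,t)>a_{\lfloor u\rfloor}\}\,du$. As $\tilde M^2\le2M(M-1)$, Hoeffding's strong law gives, a.s. for large $n$,

$$\int_{u_0/2}^\infty u\tilde M^2(u)\,du\le\frac{\varepsilon^2n^2}3.\tag{11}$$

For $u\ge u_0$, the part of this integral over $[u/2,u]$ is at least $\frac38u^2\tilde M^2(u)$. Thus (11) implies $\Omega_n$.

*Step 2.* Take any $\tau$ with $S(\tau)<\varepsilon/u_0$. Almost surely $N(\tau)\le\varepsilon n/u_0$ for large $n$. By (10), the range $\tau\le t\le u_0^d$ then contributes at most $K\varepsilon^d\le e^{-2\alpha}$ to $T_n$.

On $\Omega_n$ we have $\tilde M(n)=0$, so the range $t\ge n^d$ contributes nothing. Also on $\Omega_n$,

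$$H(N(t))\le K\big(\tilde M(u)/n\big)^d\le e^{-2\alpha}/t,\qquad t=u^d,\quad u_0\le u\le n.\tag{12}$$

In case (b), (11) and (12) give

$$\int_{u_0^d}^{n^d}H(N(t))\,dt\le dK\varepsilon^{d-2}\int_{u_0}^n\Big(\frac{u\tilde M(u)}n\Big)^2\frac{du}u\le d\,e^{-2\alpha}.$$

This proves (b).

*Step 3.* Consider case (a), on the event $\Omega_n$. By (12), the range $u_0^d\le t\le\min(\alpha,n)^d$ contributes at most $e^{-2\alpha}d\log\alpha$. If $\alpha\ge n$, this gives the stated bounds on $T_n$. Otherwise split $(\alpha^d,n^d)$ into the set $J_1$ where $nS(t)\ge\alpha^3$ and its complement $J_2$.

By (4), with probability at least $1-1/\alpha$ we have $N(t)\le\alpha^4$ throughout $J_2$. Then both $H(N(t))$ and $KS^d(t)$ are bounded on $J_2$ by

$$\min\{e^{-2\alpha}/t,\ K(\alpha^4/n)^d\}.$$

Splitting at $t=(\varepsilon n/\alpha^4)^d$ shows that the integral of this bound over $(0,n^d)$ is at most $e^{-2\alpha}(1+d\log(\alpha^4/\varepsilon))=o(e^{-\alpha})$.

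Again by (4), with probability at least $1-\alpha^{-1/2}$ we have $|N(t)/(nS(t))-1|\le\alpha^{-5/4}$ throughout $J_1$. Since $d=O(\alpha)$, both $(N(t)/n)^d$ and $((N(t)-1)/n)^d$ then equal $(1+o(1))S^d(t)$, uniformly on $J_1$. There we also have $2\le N(t)\le\varepsilon n/\alpha$, so $(1-N(t)/n)^\alpha\ge3/4$. By (10),

$$\tfrac12KS^d(t)\le H(N(t))\le2KS^d(t),\qquad t\in J_1.$$

Adding the contributions gives the bounds on $T_n$.

Finally, $\kappa_n=\sup_{u\ge\alpha}uG(u)\to0$, and the substitution $t=u^d$ in (5) gives $\Lambda_n\le d\,(2^{1/\delta}\kappa_n)^d\log n$. Since $d\ge\delta\alpha$, the last assertion of (a) follows. ∎

**Proof of Theorem 1.** Take $\tau$ with $S(\tau)<\delta/4$, increasing it when Lemma 2 requires this. Put $\hat Q^\tau(x)=\sum_iw_i(x)\min(X_{(i)},\tau)$.

Raising the index $k$ in (2) to $k+1$ multiplies the density at $t$ by $(\alpha-k)t/((k+1)(1-t))$. This factor is at least one when $k+1\le(\alpha+1)t$. Since $k_y\le(\alpha+1)y$, we get $\beta_x(t)\le\beta_y(t)$ for $x\in I$ and $t\ge y$. Almost surely, for large $n$, the inequality $X_{(i)}>\tau$ implies $i/n\ge y$. Therefore

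$$0\le\hat Q(x)-\hat Q^\tau(x)\le T_n\quad(x\in I),\qquad \hat Q(y)-\hat Q^\tau(y)=T_n.\tag{13}$$

*Sufficiency.* Assume (A). By compactness,

$$\omega(\eta)=\sup\{|Q(t)-Q(x)|:x\in I,\ |t-x|\le\eta\}\to0\quad\text{as }\eta\to0.$$

Fix $\eta<\delta/4$. Once $\max_i|U_{(i)}-i/n|\le\eta$, inequality (8) gives

$$|\hat Q^\tau(x)-Q(x)|\le\tau|W(x)-1|+W(x)\,\omega(2\eta)+C\tau\sqrt\alpha\,e^{-\alpha\eta^2},\qquad x\in I.$$

By (7), $W\to1$ uniformly on $I$. Hence (A) implies

$$\sup_I|\hat Q^\tau-Q|\to0\quad\text{a.s.}\tag{14}$$

Apply Lemma 2 with $\ell_n=d_n$. Under (B), $T_n\to0$ in probability, and under (C), $T_n\to0$ a.s. Sufficiency follows from (13) and (14). The last sentence of the theorem follows from the bound on $\Lambda_n$ in Lemma 2(a).

*Necessity.* Let $\Delta_n\to0$ in probability. Steps 1–4 do not use the monotonicity of $\alpha_n$.

*Step 1: $\alpha\to\infty$.* Otherwise $\alpha$ takes one value infinitely often. For those $n$, $\hat Q$ is constant on a fixed nondegenerate subinterval of $I$. This is incompatible with consistency, because $Q$ is strictly increasing.

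*Step 2: $\alpha=o(n^2)$.* Suppose that $\alpha/n^2\to\lambda\in(0,\infty]$ along a subsequence, and take $x_n=\lfloor n/2\rfloor/n$. The corresponding $np$ differs from an integer by $o(1)$. If $\lambda<\infty$, then (7) gives

$$W(x_n)\to1+2\sum_{m\ge1}e^{-\pi^2m^2/(2\lambda)}>1.$$

If $\lambda=\infty$, then $W(x_n)\ge g(x_n)/n-C/n\to\infty$. By (8), for every small $\eta>0$, a.s. for large $n$,

$$\hat Q(x_n)\ge Q(\tfrac12-3\eta)\,(W(x_n)-o(1)).$$

Since $Q(x_n)\le Q(1/2)$ and $Q$ is positive and left-continuous, this contradicts consistency.

*Step 3: continuity.* Suppose that $Q(x+)>Q(x)$ for some $x\in I$. By (3), (6), (8) and Steps 1–2, the total weight of the indices $i\ge nx$ tends to $1/2$. So does that of the indices with $x-\eta\le i/n<x$. With probability tending to $1/2$, fewer than $nx$ of the $U_i$ are at most $x$, and then $X_{(i)}\ge Q(x+)$ for all $i\ge nx$. Thus, with probability at least $1/2-o(1)$,

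$$\hat Q(x)\ge\tfrac12\big(Q(x+)+Q(x-2\eta)\big)-o(1).$$

For small $\eta$ this is a contradiction. So (A) holds.

*Step 4: $nS(n^d)\to0$.* For large $\alpha$ we have $K\ge((\alpha+1)/d)^d\ge2^d$, while $(1-1/n)^\alpha=e^{-o(\alpha)}$. Hence $n^dw_{n-1}(y)\to\infty$ by (9). All terms of the weighted sum in (1) are nonnegative, so

$$\frac{X_{(n-1)}}{n^d}\le\frac{\hat Q(y)}{n^dw_{n-1}(y)}\to0\tag{15}$$

in probability. Thus $P(N(n^d)\ge2)\to0$. A binomial variable with parameters $m\ge2$ and $s$ is at least 2 with probability at least $c\min(1,ms)^2$. Consequently $nS(n^d)\to0$.

*Step 5: $\Lambda_n\to0$.* Lemma 2(a) now applies with $\ell_n=d_n$. By (13) and (14), $T_n\to0$ in probability. Therefore $\Lambda_n\to0$, and (i) is proved.

*Step 6: condition* (C). If $\Delta_n\to0$ a.s., then (15) holds a.s. Put $a_n=n^{d_n}$. Consider the events that at least two of the $X_i$ with $2^{j-1}<i\le2^j$ exceed $a_{2^j}$. They are independent, and a.s. only finitely many of them occur. The Borel–Cantelli lemma and the binomial bound of Step 4 give $\sum_j4^jS^2(a_{2^j})<\infty$. Since $a_n$ is nondecreasing, (C) follows. ∎

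Under a very weak moment assumption, both the tail conditions and the monotonicity assumption disappear.

**Corollary.** *Let $Q$ be continuous at every point of $I$. If $EX^\gamma<\infty$ for some $\gamma>0$, then for an arbitrary sequence $\alpha_n$,*

$$\Delta_n\to0\text{ in probability}\iff\Delta_n\to0\text{ a.s.}\iff\alpha\to\infty\text{ and }\alpha=o(n^2).$$

*If no such $\gamma$ exists, consistency in probability fails for some nondecreasing $\alpha_n\to\infty$ with $\alpha_n=o(n)$.*

**Proof.** Necessity of the growth conditions is given by Steps 1–2 above. For sufficiency use (13), (14) and Lemma 2(b) with $\ell_n=2/\gamma$, for which $S(a_n)=O(n^{-2})$.

If no positive moment is finite, then for each $j$ we have $nS(n^{j+1})\ge1$ infinitely often. Choose increasing integers $n_j\ge(j+1)^2$ with $n_jS(n_j^{j+1})\ge1$, and put $\alpha_n=j$ for $n_{j-1}<n\le n_j$, where $n_0=0$. Then $\alpha_n\le\sqrt n$. Since $d\le\alpha+1$, condition (B) fails. ∎

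We turn to the rate of convergence. Put

$$\rho_n=\exp\{-2\pi^2\delta(1-\delta)\,n^2/\alpha\},\qquad r_n=\alpha^{-1}+n^{-1/2}+\rho_n+\Lambda_n .$$

**Theorem 2.** *Let $Q$ have a Lipschitz derivative $q$ on a neighbourhood of $I$, and let $\alpha\to\infty$, $\alpha=o(n^2)$. Assume either that $EX^\gamma<\infty$ for some $\gamma>0$, or that $\alpha_n$ is nondecreasing and $nS(n^{d_n})\to0$. Then the following hold.*

(i) *Both $\Delta_n/r_n$ and $r_n/\Delta_n$ are bounded in probability. The term $\Lambda_n$ may be omitted from $r_n$ if some positive moment is finite or if $\log\log n=O(\alpha)$.*

(ii) *The process $\sqrt n\,(\hat Q-Q)$ converges weakly to $q\mathbb B$ in $\ell^\infty(I)$ if and only if*

$$\frac{\alpha}{\sqrt n}\to\infty\qquad\text{and}\qquad 4\pi^2\delta(1-\delta)\frac{n^2}{\alpha}-\log n\to\infty.\tag{16}$$

**Proof.** Lemma 2(a) applies with $\ell_n=2/\gamma$ or $\ell_n=d_n$. In the first case part (b) applies too, and the two parts together give $\Lambda_n\le4e^{-\alpha}$ for large $n$. If $\log\log n=O(\alpha)$, part (a) gives $\Lambda_n=O(e^{-\alpha})$. This proves the second sentence of (i).

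Fix $\tau$ as in (13). Taylor's formula near $x$, and boundedness away from $x$, give

$$|\min(Q(u),\tau)-Q(x)-q(x)(u-x)|\le C(u-x)^2,\qquad 0<u<1,\ x\in I.$$

We substitute $u=U_{(i)}=i/n+n^{-1/2}\xi_n(i/n)$ and sum with the weights $w_i(x)$.

Since $p$ is the mode of $\beta_x$, integration by parts gives $\int|t-p||\beta_x'(t)|\,dt=1$. So the functions $(t-p)^j\beta_x(t)$, $j=1,2$, have variation at most 3. Their integrals are $O(1/\alpha)$, by the formulas for the mean and variance of a beta law. By (3), and since $|p-x|\le1/(2\alpha)$,

$$\sum_iw_i(x)(i/n-x)^j=O(\alpha^{-1}+n^{-1}),\qquad j=1,2.$$

Next, $\xi_n$ is bounded in probability and asymptotically equicontinuous. Hence (7) and (8) give $\sum_iw_i(x)\xi_n(i/n)=\xi_n(x)+o_P(1)$ uniformly on $I$. With $A_n(x)=Q(x)(W(x)-1)$ we obtain, uniformly on $I$,

$$\hat Q^\tau(x)-Q(x)=A_n(x)+n^{-1/2}q(x)\xi_n(x)+O(\alpha^{-1})+o_P(n^{-1/2}).\tag{17}$$

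Moreover, uniformly on $I$,

$$A_n(x)=2Q(x)\,e^{-2\pi^2n^2x(1-x)/\alpha}\big(\cos2\pi nx+o(1)\big)+O(1/n).\tag{18}$$

Indeed, if $\alpha\le n^{3/2}$, the series in (7) and the exponential in (18) are both $O(e^{-c\sqrt n})$. If $\alpha>n^{3/2}$, replacing $p$ by $x$ in the term $m=1$ of (7) changes the exponent by $O(n^2/\alpha^2)$ and the phase by $O(n/\alpha)$. The terms $m\ge2$ are of smaller order because $n^2/\alpha\to\infty$.

Let $y_n=\lfloor ny\rfloor/n$ and $y_n'=y_n-1/(2n)$. Considering the same two cases, we get

$$A_n(y_n)=(2Q(y)+o(1))\rho_n+O(1/n),\qquad A_n(y_n')=-(2Q(y)+o(1))\rho_n+O(1/n).\tag{19}$$

Finally, $I$ splits into at most $\alpha+1$ intervals, each of length at most $1/\alpha$, on which $\hat Q$ is constant. On one of them, say $J$,

$$\sup_{x,x'\in J}\big|(\hat Q-Q)(x)-(\hat Q-Q)(x')\big|\ge\frac{Q(y)-Q(\delta)}{\alpha+1}.\tag{20}$$

(i) The bound $\Delta_n=O_P(r_n)$ follows from (13), (17), (18) and Lemma 2(a). For the reverse bound it suffices to show that every subsequence has a further subsequence along which $r_n/\Delta_n=O_P(1)$. We may therefore assume that one of the following cases holds.

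* $r_n=O(1/\alpha)$. Then (20) gives the bound.
* $\alpha r_n\to\infty$ and $\alpha\le\log n$. Then $n^{-1/2}+\rho_n=o(1/\alpha)$, so $r_n\sim\Lambda_n$. By (13), (17) and Lemma 2(a), $\hat Q(y)-Q(y)\ge\Lambda_n/2-o_P(r_n)$.
* $\alpha r_n\to\infty$ and $\alpha>\log n$. Then $\Lambda_n=o(1/\alpha)$, so $r_n\sim n^{-1/2}+\rho_n$ and $\hat Q-Q=A_n+n^{-1/2}q\xi_n+o_P(r_n)$ uniformly on $I$. Passing to a further subsequence, $\sqrt n\rho_n$ either tends to infinity or is bounded. If it tends to infinity, evaluate at $y_n$ and use (19). If it is bounded, choose an interior point $x_0$ of $I$ with $q(x_0)>0$. By (18), $\sqrt nA_n(x_0)\to0$, so $\sqrt n(\hat Q(x_0)-Q(x_0))$ has a nondegenerate normal limit.

In every case $r_n/\Delta_n=O_P(1)$.

(ii) The second condition in (16) says that $\sqrt n\rho_n\to0$. If $\alpha/\sqrt n\to\infty$, then $T_n=o_P(n^{-1/2})$ by Lemma 2(a), and so, uniformly on $I$,

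$$\sqrt n\,(\hat Q-Q)=\sqrt nA_n+q\xi_n+o_P(1).\tag{21}$$

Together with (18), this proves sufficiency.

Conversely, the limit $q\mathbb B$ has continuous paths, so weak convergence implies asymptotic equicontinuity. By (20), $\sqrt n/\alpha\to0$, and hence (21) holds. Comparing its values at $y_n$ and $y_n'$ and using (19), we get $\sqrt n\rho_n\to0$. ∎

On the whole interval the restriction $\alpha=o(n)$ cannot be relaxed.

**Theorem 3.** *Let $\delta=0$ and let $\alpha_n$ be arbitrary. The following are equivalent:*

(i) *$\Delta_n\to0$ in probability;*

(ii) *$\Delta_n\to0$ a.s.;*

(iii) *$Q$ is bounded and continuous on $(0,1)$, $\alpha\to\infty$, and $\alpha=o(n)$.*

**Proof.** Assume (iii). Each $\beta_x$ is unimodal and bounded by $\alpha+1$. By (3), the total weight of the points $i/n$ in any subinterval of $(0,1]$ differs from the integral of $\beta_x$ over it by at most $2(\alpha+1)/n$. Also $\int(t-x)^2\beta_x(t)\,dt\le C/\alpha$ for all $x\in(0,1)$. Hence $W(x)\to1$ and $\sum_{|i/n-x|>\eta}w_i(x)\to0$, uniformly on $(0,1)$. Since $Q$ is bounded and uniformly continuous, the argument leading to (14) gives (ii), and so (i).

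Assume (i). As $\hat Q$ takes finitely many values, $Q$ is bounded. Steps 1–3 in the proof of Theorem 1, applied to every inner interval, show that $Q$ is continuous and $\alpha\to\infty$. For $x>1-1/(2\alpha)$ the density $\beta_x(t)=(\alpha+1)t^\alpha$ is convex. The trapezoidal rule therefore gives $W(x)\ge1+(\alpha+1)/(2n)$. For these $x$, the weights with $i/n<1-\eta$ sum to at most $(\alpha+1)(1-\eta)^\alpha\to0$. So, a.s. for large $n$,

$$\Delta_n\ge Q(1-2\eta)\Big(1+\frac{\alpha}{2n}-o(1)\Big)-Q(1-).$$

Since $\eta>0$ is arbitrary, $\alpha/n\to0$. ∎

## Examples

Below, $a\ll b$ means $a=o(b)$.

**Example 1.** The simulations in [1] use the $Beta(\frac12,1)$ and $Exp(1)$ laws. For both, $\hat Q$ is strongly uniformly consistent on an inner interval exactly when $1\ll\alpha\ll n^2$. On $(0,1)$ it is consistent for the first law exactly when $1\ll\alpha\ll n$, and it is never consistent for the second. For $\delta=1/5$ and $\alpha=\lfloor cn^2/\log n\rfloor$, the Gaussian limit of Theorem 2 holds for either law if and only if $c<16\pi^2/25$.

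**Example 2.** Let $S(t)=(\log t)^{-b}$ for $t\ge e$, where $b>0$. No positive moment is finite. Here $nS(n^d)=n(d\log n)^{-b}$, and if this tends to zero then $\log\log n=O(\alpha)$. So for $0<\delta<1/2$ and nondecreasing $\alpha_n$, consistency in probability holds if and only if

$$\frac{n^{1/b}}{\log n}\ll\alpha\ll n^2.$$

For $b<1/2$ this range is empty. For $1/2\le b<1$ it is nonempty and disjoint from the range $\alpha=o(n)$ of [1]. For $b=1$ and $\alpha\sim n(\log n)^{-\theta}$, the estimate is weakly consistent exactly when $\theta<1$, and strongly consistent exactly when $\theta<1/2$.

**Example 3.** We show that the condition $\Lambda_n\to0$ is not redundant. For $j\ge1$ let $\alpha^{(j)}$ be the least $\alpha$ for which $d=j$. Choose integers $n_1<n_2<\cdots$ such that, for $j\ge2$,

$$n_{j-1}\ge j\alpha^{(j)},\qquad \log\frac{n_j}{n_{j-1}+1}\ge j^j.$$

Put $\alpha_n=1$ for $n\le n_1$, and $\alpha_n=\alpha^{(j)}$ for $n_{j-1}<n\le n_j$. For $j\ge2$ set $S(u^j)=1/(ju)$ when $n_{j-1}+1\le u\le n_j$. Put $S(0)=1$ and interpolate linearly elsewhere.

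Then $Q$ is continuous, $1\ll\alpha\ll n$, and $nS(n^d)=1/j\to0$. However,

$$\Lambda_{n_j}\ge j^{1-j}\log\frac{n_j}{n_{j-1}+1}\ge j,$$

so $\hat Q$ is not uniformly consistent on $I$.

## REFERENCES

1. Sborshchikovi A. (2017) On nonparametric quantile function estimation using transformed moments. *Bull. Georg. Natl. Acad. Sci.*, 11, 3.
2. Greenwood J.A., Landwehr J.M., Matalas N.C., Wallis J.R. (1979) Probability weighted moments: definition and relation to parameters of several distributions expressable in inverse form. *Water Resources Research*, 15: 1049-1054.
3. Mnatsakanov R.M., Sborshchikovi A. (2017) Recovery of a quantile function from moments. *J. Comput. Appl. Math.*, 315: 354-364.
4. Harrell F.E., Davis C.E. (1982) A new distribution-free quantile estimator. *Biometrika*, 69: 635-640.
5. Yang S.S. (1985) A smooth nonparametric estimator of a quantile function. *J. Amer. Statist. Assoc.*, 80: 1004-1011.
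6. Cheng C., Parzen E. (1997) Unified estimators of smooth quantile and quantile density functions. *J. Statist. Plann. Inference*, 59: 291-307.
7. Lando T., Tedesco L. (2026) Nonparametric inference based on expected order statistics. arXiv:2605.25897.
8. van Zwet W.R. (1980) A strong law for linear functions of order statistics. *Ann. Probab.*, 8: 986-990.
9. Mason D.M. (1982) Some characterizations of strong laws for linear functions of order statistics. *Ann. Probab.*, 10: 1051-1057.
10. Shorack G.R., Wellner J.A. (1986) Empirical Processes with Applications to Statistics. *Wiley, New York.*
11. Serfling R.J. (1980) Approximation Theorems of Mathematical Statistics. *Wiley, New York.*
12. Mori T. (1976) The strong law of large numbers when extreme terms are excluded from sums. *Z. Wahrsch. Verw. Gebiete*, 36: 189-194.
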